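# A Classification of Continuous Coherent Risk Measures with Two-Scalar Policy Gradient Schemes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy gradient methods for static risk keep a few auxiliary scalars, update them by averaging a function of the sampled returns, and use them to reweight the likelihood-ratio gradient. Ni and Lai used two scalars for ϕ-divergence risk. We find all risk measures that such schemes can handle with at most two scalars, among the law-invariant coherent measures that are continuous under bounded convergence. A scheme is called sound if, on two-armed bandits whose cost densities are bounded above and below on an interval, the scalars always have a rest point and every joint rest point is stationary for the risk. No variational formula is assumed. One scalar gives exactly the mean–CVaR mixtures and the expectiles. Two scalars give exactly four families: superlinear ϕ-divergence risks, two-sided Haezendonck–Goovaerts risks, range risks, and splices of the last two along an expectile. Each of the last three families contains measures outside the first. We also compute the exact number of scalars for spectral measures and for mean–semideviation. The results concern rest points, and we prove no convergence theorem for the stochastic iterates.**

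***Index Terms*—risk-sensitive, policy gradient, ϕ-divergence, Haezendonck–Goovaerts risk, stochastic approximation**

## I. INTRODUCTION

In risk-neutral reinforcement learning (RL), the policy gradient weights the score of a trajectory by its return. Under a static risk measure, the correct weight depends on the whole law of the return. A standard remedy is to learn a few statistics of that law on faster timescales [2]–[5]. For Conditional Value-at-Risk (CVaR), one quantile is enough.

Ni and Lai [1] asked for a broad class of coherent risk measures served by one efficient algorithm, and they measured efficiency by the number of updated parameters. Their algorithm tracks two scalars and treats ϕ-Divergence-Risk (PhiD-R), which includes CVaR and Entropic Value-at-Risk (EVaR) [6]. They derive it from a two-variable minimization formula. However, the algorithm needs only two correct update equations, which need not come from a minimization. This raises the following question:

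*Which coherent risk measures admit a correct trajectory-based policy gradient scheme with two auxiliary scalars, when the update rules are arbitrary?*

We answer it for law-invariant measures that are continuous under bounded convergence. Correctness is a condition on the rest points of the mean updates (Definition 5). The answer has four families: the superlinear part of PhiD-R, a two-sided form of the Haezendonck–Goovaerts measures [8], [9], measures that constrain only the range of the likelihood ratio, and splices. The same algorithmic budget therefore reaches well beyond PhiD-R. It does not reach mean–semideviation of order $p>1$, which needs exactly three scalars.

The main tool is a dichotomy that holds for any number of scalars. The return laws that share a rest point form an affine set, and on each such set either the gradient of the risk or its value is constant. Each alternative forces two specific update equations. With two scalars nothing else fits, and apart from a piecewise linear case these equations determine the risk measure.

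The closest earlier results concern the *value* of a risk measure. Ziegel [10] identifies the expectiles as the elicitable coherent measures. Embrechts, Mao, Wang and Wang [11] show, under a continuity condition, that the coherent minima of an expected loss over one translation-equivariant scalar are mean–CVaR mixtures. Both families appear in our one-scalar case, although we assume neither elicitability nor a minimization formula. Fissler and Ziegel [14] and Frongillo and Kash [13] count the statistics needed to elicit given measures, including spectral ones. Our use of affine level sets comes from this literature and goes back to Osband [15].

Other work characterizes optimized certainty equivalents by axioms [12], and the objectives that dynamic programming can optimize [16]. Dommel and Pichler [7] relate divergence risks and Haezendonck–Goovaerts risks by norm duality. Gradient formulas for coherent measures appear in [2]. Our contribution is the classification of the measures whose gradient can be tracked.

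Section II defines the four families, and Section III defines schemes and soundness. Section IV states the main results, Section V gives examples, and Section VI concludes. The appendices contain the full proofs.

## II. PRELIMINARIES

### A. Risk Measures

We work on $[0,1]$ with Lebesgue measure. Throughout, $\rho:L^\infty\to\mathbb R$ is law-invariant and coherent: monotone, translation-equivariant, subadditive and positively homogeneous. Larger values are worse.

**Assumption 1.** $\rho(\mathbb 1_A)\to0$ as $\mathbb P(A)\to0$.

This is equivalent to continuity under bounded almost everywhere (a.e.) convergence. It gives the standard representation [17], [18]

$$\rho(Z)=\max_{q\in\mathcal U}\mathbb E[qZ],\qquad \mathcal U=\{q\in L^1:\mathbb E[qX]\le\rho(X)\text{ for all }X\}.$$

Here $\mathcal U$ is a closed, convex, uniformly integrable set of probability densities, invariant under rearrangement. A maximizer is a *worst-case density*. It is unchanged if $Z$ is replaced by $\nu Z+\omega$ with $\nu>0$.

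A law is *regular* if it is supported on a compact interval $I$ and has a density bounded away from $0$ and $\infty$ there. We identify it with its quantile function, an increasing bi-Lipschitz map $Z:[0,1]\to I$. By continuity, $\rho$ is determined by its values on regular laws.

The Hardy–Littlewood inequality gives two facts. Worst-case densities of a regular $Z$ are nondecreasing. A nondecreasing $q$ lies in $\mathcal U$ exactly when $\mathbb E[qX]\le\rho(X)$ for all nondecreasing $X$.

We call $\rho$ *differentiable* if each regular $Z$ has a unique worst-case density $q_Z$. A density is *two-valued* if it takes at most two values a.e. We call $Z$ *rich* if $q_Z$ is not two-valued.

### B. Four Families

For a nondecreasing convex $f:\mathbb R\to\mathbb R$, write $h=f'$, $h_\pm=h(\pm\infty)$, and $\psi=f^*$ for the convex conjugate. Then $\psi$ is superlinear, $\psi\ge-f(0)$, and $\psi(h(z))=zh(z)-f(z)$.

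**Definition 1 (Divergence risk).** Let $\beta>0$. Let $\phi$ be closed and convex on $[0,\infty)$, with $\phi(1)=0$ and $\phi(x)/x\to\infty$. The divergence risk is the maximum of $\mathbb E[qZ]$ over densities with $\mathbb E\phi(q)\le\beta$. With $f=\phi^*+\beta$, the constraint is $\mathbb E\psi(q)\le0$, and we denote the risk by $D_f$.

This is PhiD-R with superlinear $\phi$, and it includes CVaR, EVaR and $\chi^2$ risk. The total variation and Hellinger risks violate Assumption 1 and are outside our scope.

**Definition 2 (HG risk).** For nondecreasing convex $f:\mathbb R\to\mathbb R$ with $\inf f<0<f(0)$, let

$$H_f(Z)=\inf\Big\{\omega:\ \mathbb Ef\Big(\frac{Z-\omega}{\nu}\Big)\le0\text{ for some }\nu>0\Big\}.$$

The classical Haezendonck–Goovaerts (HG) measure with Young function $\Phi$ is the case $f(z)=\Phi((1+z)^+)-(1-\alpha)$. We also allow $f$ to be nonconstant on the far left.

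**Definition 3 (Range risk).** For $0\le a\le1\le b<\infty$, let

$$M_{a,b}(Z)=\min_t\big\{t+b\,\mathbb E(Z-t)^+-a\,\mathbb E(Z-t)^-\big\}.\tag{1}$$

This is the maximum of $\mathbb E[qZ]$ over densities with $a\le q\le b$, and it is a mixture of the mean and CVaR. For a nonempty compact convex $K\subset[0,1]\times[1,\infty)$, the range risk is $R_K=\max_{(a,b)\in K}M_{a,b}$.

For $\kappa\ge1$, the *expectile* $e_\kappa(Z)$ is the solution $t$ of $\kappa\mathbb E(Z-t)^+=\mathbb E(Z-t)^-$. It is the range risk with constraint $b\le\kappa a$ [19]. At a regular $Z$, its worst-case density is proportional to $\mathbb 1_{Z\le t}+\kappa\mathbb 1_{Z>t}$. We call $u_\kappa(Z)=\mathbb P(Z\le e_\kappa(Z))$ the *level* of $Z$.

Some HG risks coincide with an expectile on a set of laws. If $0<h_-\le h_+<\infty$, put $\kappa=h_+/h_-$ and

$$\chi_f(u)=u\psi(h_-)+(1-u)\psi(h_+),\qquad \mathcal E_f=\{Z\text{ regular}:\chi_f(u_\kappa(Z))\le0\}.$$

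Otherwise put $\mathcal E_f=\emptyset$. Lemma 4 shows that $H_f=e_\kappa$ on $\mathcal E_f$.

**Definition 4 (Splice).** Fix $\kappa>1$ and $u_0\in(0,1)$. A *lower branch* $\rho_-$ is either

- a range risk equal to $e_\kappa$ at all regular laws of level at least $u_0$, or
- an HG risk with $h_+=\kappa h_-\in(0,\infty)$ and $\chi_f\le0$ on $[u_0,1)$.

An *upper branch* $\rho_+$ is defined in the same way, using the levels in $(0,u_0]$. Their splice is $\rho_-+\rho_+-e_\kappa$. It equals $\rho_-$ at levels up to $u_0$ and $\rho_+$ at levels from $u_0$ on.

## III. PROBLEM STATEMENT

A policy with parameter $\theta$ generates a trajectory $\xi$ with likelihood $\mathbb P_\theta(\xi)$ and bounded total cost $J(\xi)$. Costs may be random. The goal is to minimize $\rho(J)$.

A *$k$-scalar scheme* consists of a set $\mathcal H\subseteq\mathbb R^k$ and functions $V:\mathbb R\times\mathcal H\to\mathbb R^k$ and $w:\mathbb R\times\mathcal H\to\mathbb R$. Given $N$ trajectories and step sizes $\zeta_i,\zeta$, it updates

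$$\eta_i\leftarrow\eta_i+\frac{\zeta_i}{N}\sum_{j=1}^NV_i(J(\xi_j),\eta),\qquad
\theta\leftarrow\theta-\frac{\zeta}{N}\sum_{j=1}^N\nabla_\theta\log\mathbb P_\theta(\xi_j)\,w(J(\xi_j),\eta).\tag{2}$$

We require only that $V(\cdot,\eta)$ and $w(\cdot,\eta)$ be locally integrable. No regularity in $\eta$ is assumed. Algorithm 1 of [1] has this form with $k=2$ when its projections are inactive. Methods that apply a nonlinear statistic to each batch, such as an empirical quantile, do not.

We call $\eta$ a *rest point for $P$* if $\mathbb E_PV(Z,\eta)=0$. Consider a two-armed bandit with regular cost laws $P_0,P_1$ on a common interval, in which arm 1 is pulled with probability $\theta\in(0,1)$. The return law is $P_\theta=(1-\theta)P_0+\theta P_1$. The mean update of $\theta$ vanishes exactly when $\mathbb E_{P_0}w(Z,\eta)=\mathbb E_{P_1}w(Z,\eta)$.

**Definition 5 (Soundness).** A scheme is sound for $\rho$ if:

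- (S1) Every regular law has a rest point.
- (S2) In every such bandit, if the mean updates of $\eta$ and $\theta$ both vanish, then $\frac{d}{d\theta}\rho(P_\theta)$ exists and is zero there.

Thus a sound scheme has no spurious rest points, even unstable ones. Let $k(\rho)$ be the least $k$ for which a sound scheme exists, with $k(\rho)=\infty$ if there is none.

## IV. CLASSIFICATION OF TRAJECTORY-BASED POLICY GRADIENTS

Our first result applies to any number of scalars.

**Theorem 1 (Dichotomy).** *Let $\rho$ satisfy Assumption 1 and have a sound $k$-scalar scheme. Then $\rho$ is differentiable.*

*Let $Z$ be regular, with law $P$ on $I$ and rest point $\eta$. Put $r=\rho(Z)$, write $q_Z=h(Z)$, and choose the primitive $f$ of $h$ with $\mathbb E_Pf=r$. Then $f=\lambda w(\cdot,\eta)+c$ a.e. on $I$, for constants $\lambda\ne0$ and $c$. Moreover, the span of $V_1(\cdot,\eta),\dots,V_k(\cdot,\eta)$ in $L^1(I)$ contains at least one of the pairs*

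$$\text{(D)}\ \ \big(h-1,\ zh-f\big),\qquad\qquad\text{(H)}\ \ \big(f-r,\ (z-r)h\big).$$

*If $Z$ is rich, each of these pairs is linearly independent.*

**Theorem 2 (Classification).** *Let $\rho$ be law-invariant and coherent, and satisfy Assumption 1.*

1. *$k(\rho)=0$ if and only if $\rho$ is the mean.*
2. *$k(\rho)\le1$ if and only if $\rho$ is a mean–CVaR mixture or an expectile.*
3. *$k(\rho)\le2$ if and only if $\rho$ is a divergence risk, an HG risk, a range risk, or a splice.*
4. *If $\rho$ has a sound two-scalar scheme with every $w(\cdot,\eta)$ differentiable, then $\rho$ is a divergence risk or an HG risk.*

*Every member of the four families is law-invariant and coherent and satisfies Assumption 1.*

The schemes we construct are also correct beyond bandits. Suppose that $J$ has a regular law on a fixed interval, with a density differentiable in $\theta$ in the supremum norm. Then at each rest point, $\nabla_\theta\mathbb E_\theta w(J,\eta)$ is a positive multiple of $\nabla_\theta\rho(J)$. This is the quantity that the likelihood-ratio average in (2) estimates.

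*Proof Sketch.* Suppose that some law is rich. Its two update equations must then be equivalent to (D) or to (H). Adding thin tails extends this equivalence to the real line. With $W=(Z-\omega)/\nu$, the two systems become

$$\mathbb Eh(W)=1,\qquad\mathbb E[Wh(W)-f(W)]=0,\tag{3}$$

and, after a shift of $f$,

$$\mathbb Ef(W)=0,\qquad\mathbb E[Wh(W)]=0.\tag{4}$$

System (3) can then be solved for every regular $Z$, which gives $\rho=D_f$. System (4) can be solved outside $\mathcal E_f$, which gives $\rho=H_f$ there. A nonempty $\mathcal E_f$ leads to a splice. If no law is rich, differentiability forces the pairs of density values to fill a convex set, and $\rho$ is a range risk. Appendices A–C give the details.

System (3) underlies the algorithm of [1]. System (4) gives a different scheme with the same number of updates. For $\mathcal E_f=\emptyset$, which includes every classical HG measure, it reads as follows.

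**Algorithm 1: Two-scalar update for $H_f$**

1. Sample $\xi_1,\dots,\xi_N$ and set $W_j=(J(\xi_j)-\omega)/\nu$.
2. Update $\omega\leftarrow\omega+\frac{\zeta_1}N\sum_jf(W_j)$.
3. Update $\nu\leftarrow\nu+\frac{\zeta_2}N\sum_jW_jh(W_j)$, keeping $\nu>0$.
4. Update $\theta\leftarrow\theta-\frac{\zeta_3}N\sum_j\nabla_\theta\log\mathbb P_\theta(\xi_j)f(W_j)$.

By the proof of Lemma 4, the mean drift of $\omega$ points toward a unique root $\omega(\nu)$. At that root, the mean drift of $\nu$ is a positive multiple of $-\omega'(\nu)$, and $\inf_\nu\omega(\nu)=H_f(J)$.

## V. EXAMPLES

### A. Two-Scalar Measures Outside PhiD-R

Consider the values that worst-case densities of regular laws take with positive probability. For a divergence risk they lie in a countable set, by Lemma 3, because $h$ has countably many intervals of constancy. For an HG risk, the ratios of the positive values within each density lie in a countable set, by Lemma 4.

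*1) A range risk.* For $\kappa>1$, the lower value of the expectile density is $1/(u+\kappa(1-u))$ at level $u$. It varies continuously, so $e_\kappa$ is not a divergence risk.

*2) An HG risk.* Take $f(z)=(z+1)^++z^+-\frac12$. Then $\psi(0)=\frac12$ and $\psi(1)=\psi(2)=-\frac12$. For $0<p<\frac12$, choose a regular $W$ with masses $\frac12,\frac12-p,p$ on the three linear pieces of $f$. Arrange that $f(W)$ has conditional means $0$ and $1/(4p)$ on the last two pieces. Then (4) holds, and the worst-case density has values $(0,1,2)/(\frac12+p)$. So $H_f$ is neither a divergence risk nor a range risk.

*3) A splice.* Take $\kappa=3$ and $u_0=\frac12$. The function $f(z)=\max(z+1,2z+1,3z-1)$ has $\chi_f(u)=1-2u$ and defines a lower branch. A law with mass $\frac12$ above $2$ and a suitably negative lower tail solves (4) and is rich.

As upper branch take $R_K$ with constraint $b\le\min(3a,a+1)$. If $\mathbb P(Z\le\mathbb EZ)=u>\frac12$, its worst-case density has values $u$ and $u+1$, by Lemma 5. The splice thus has a rich law and a continuum of ratios, so it belongs to none of the other three families.

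### B. Measures That Need More Scalars

**Proposition 1.**

*(a) Let $\rho(Z)=\int_0^1\sigma(u)Z(u)\,du$ on quantile functions, with $\sigma$ a nondecreasing probability density. Then $k(\rho)$ is the number of points in the support of $d\sigma$ in $(0,1)$.*

*(b) For $1<p<\infty$ and $0<c\le1$, the measure $\rho(Z)=\mathbb EZ+c\|(Z-\mathbb EZ)^+\|_p$ has $k(\rho)=3$.*

The proof is in Appendix D. A mixture of $n$ CVaRs with distinct confidence levels in $(0,1)$ therefore needs exactly $n$ scalars. A strictly increasing spectrum admits no finite sound scheme. EVaR and $\chi^2$ risk need exactly two, because their uncertainty sets are unbounded in $L^\infty$, which excludes part 2 of Theorem 2.

## VI. CONCLUSION

We classified the continuous law-invariant coherent risk measures that have sound policy gradient schemes with at most two auxiliary scalars. Divergence risks form one of four families, and Theorem 1 constrains schemes with any number of scalars. We have not treated discontinuous risk measures, nonlinear batch updates, or convergence of the stochastic iterates.

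## APPENDIX A
## COMPUTING GRADIENTS AND PROOF OF THEOREM 1

We use the following fact from linear algebra.

**(L)** If $g,g_1,\dots,g_n\in L^1(P)$, and $\mathbb E_P[sg]=0$ for every bounded $s$ orthogonal to all the $g_i$, then $g\in\operatorname{span}(g_1,\dots,g_n)$.

**Lemma 1.** *Let $\rho$ satisfy Assumption 1, and let $Z$ be regular with law $P$.*

*(a) Suppose that $Z$ has a unique worst-case density $q$. If regular $Z_n\to Z$ boundedly a.e., then their worst-case densities converge to $q$ in $L^1$. Also $\frac d{dt}\rho(Z+tX)|_{t=0}=\mathbb E[qX]$ for Lipschitz $X$. Conversely, this derivative formula implies that $q$ is the unique worst-case density.*

*(b) Let $P_t=(1+ts_t)P$ be probability laws, with $s_t$ converging uniformly to a bounded $s$. Let $h(Z)$ be a worst-case density, and let $f'=h$. If $\frac d{dt}\rho(P_t)|_{t=0}$ exists, it equals $\mathbb E_P[sf]$. It does exist if the worst-case density is unique.*

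*Proof.* For worst-case densities $q,q'$ of $Z,Z'$,

$$\mathbb E[q(Z'-Z)]\le\rho(Z')-\rho(Z)\le\mathbb E[q'(Z'-Z)].\tag{5}$$

(a) By Helly's theorem and uniform integrability, every subsequence of the densities has an $L^1$-convergent subsequence. Its limit is worst-case for $Z$, so it equals $q$. The derivative formula follows from (5). For the converse, the left inequality in (5), with both signs of $t$, gives the same formula for every worst-case density.

(b) Let $S_t(z)=\int_{-\infty}^zs_t\,dP$, and define $S$ from $s$ likewise. The quantile function of $P_t$ satisfies $Z_t(u)=Z(u-tS_t(Z_t(u)))$. Hence $(Z_t-Z)/t\to-Z'\,S(Z)$ boundedly a.e., where $Z'$ here is the derivative of $Z$. Since $S$ vanishes at both ends of $I$,

$$\frac1t\,\mathbb E[h(Z)(Z_t-Z)]\to-\int_IhS\,dz=\mathbb E_P[sf].$$

The left inequality in (5), with both signs of $t$, gives the first claim. Part (a) and both inequalities give the second. ∎

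*Proof of Theorem 1.* Write $w=w(\cdot,\eta)$ and $V=V(\cdot,\eta)$.

*Step 1: The weight.* Let $s$ be bounded, with $\mathbb E_Ps=\mathbb E_P[sw]=0$. Use the arms $(1\mp\epsilon s)P$ at $\theta=\frac12$. Both mean updates vanish. By (S2) and Lemma 1(b), $\mathbb E_P[sf]=0$ for the primitive $f$ of any worst-case density.

By (L), $f=\lambda w+c$ a.e. Here $\lambda\ne0$, since $\mathbb E_Ph=1$. That normalization also makes $h$ unique. By (S1), $\rho$ is differentiable.

*Step 2: The two alternatives.* Let

$$T=\{s\text{ bounded}:\ \mathbb E_Ps=0,\ \mathbb E_P[sV]=0\}.$$

For small $s\in T$, the law $P_s=(1+s)P$ also has rest point $\eta$. By Step 1, its worst-case density is $h/A_s$ as a function of the cost, where $A_s=1+\mathbb E_P[sh]$. Thus

$$\rho(P_s)=\frac{r+\mathbb E_P[szh]}{A_s}.\tag{6}$$

Differentiate (6) in a direction $s'\in T$. By Lemma 1(b) at $P_s$, the result equals $\mathbb E_P[s'f]/A_s$. Therefore

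$$\mathbb E_P[s'(zh-f)]=\rho(P_s)\,\mathbb E_P[s'h].\tag{7}$$

If $\mathbb E_P[s'h]=0$ for all $s'\in T$, then both functions in (D) are orthogonal to $T$.

Otherwise, fix $s'$ with $\mathbb E_P[s'h]\ne0$. Equation (7) shows that $\rho(P_s)=r$ for all small $s\in T$. By (6), $(z-r)h$ is orthogonal to $T$. By (7), so is $f-r$.

All four functions have $P$-mean zero, as does $V$. By (L), the relevant pair lies in the span of the $V_i$.

*Step 3: Independence.* If (D) is dependent, then either $h=1$ or $(z-t)f'=f-t$ for some $t$. In the second case $f$ is affine on each side of $t$. So $h$ is two-valued.

If (H) is dependent, then $(z-r)f'=p(f-r)$ for some $p$, because $f$ is nonconstant. The point $r$ is interior to $I$, and $f-r=c_\pm|z-r|^p$ on its two sides. The function $f-r$ is continuous, nondecreasing and nonconstant, with mean zero. Hence $p>0$ and $c_-<0<c_+$. Convexity requires $p\ge1$ on the right and $p\le1$ on the left. Therefore

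$$f-r=b(z-r)^+-a(z-r)^-,\qquad 0<a\le b,\tag{8}$$

and $h$ is again two-valued. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Lemmas 2–7 are proved in Appendix C and do not use Theorem 2.

We need one construction. Given $\kappa$, a regular $Z$ and $u\in(0,1)$, put $t=Z(u)$ and

$$Z^{u}=t+c(Z-t)^+-(Z-t)^-,\qquad c=\frac{\mathbb E(Z-t)^-}{\kappa\,\mathbb E(Z-t)^+}.\tag{9}$$

Then $Z^u$ is regular, with expectile $t$ and level $u$. Also $Z^u\to Z$ uniformly as $u\to u_\kappa(Z)$. So every level occurs, and every regular law can be approached from both higher and lower levels.

### A. Sufficiency

A *cell* is a set $\{P\text{ regular}:\mathbb E_PV=0\}$, together with a convex function $w$, such that at every member the worst-case density is unique and is a positive multiple of $w'(Z)$. Suppose that cells with $k$ equations cover the regular laws. Using their labels as values of $\eta$ gives (S1). Lemma 1(b) gives (S2) and the gradient statement after Theorem 2.

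The required cells are as follows.

- The mean needs no equation, and $w(z)=z$.
- For $M_{a,b}$ with $a<1<b$, use $V=\mathbb 1_{z\le t}-\frac{b-1}{b-a}$ and $w=b(z-t)^+-a(z-t)^-$.
- For $e_\kappa$, use $V=w=\kappa(z-t)^+-(z-t)^-$.
- For other range risks, use the cells (10) of Lemma 5.
- For a divergence risk that is not some $M_{a,b}$, use (3) with $w=f((z-\omega)/\nu)$, by Lemma 3.
- For an HG risk, use (4) with $w=f((z-\omega)/\nu)$. By Lemma 4, these cells cover the complement of $\mathcal E_f$. Cover $\mathcal E_f$ by fixing both $e_\kappa(Z)=t$ and $\mathbb P(Z\le t)=u$, with $\chi_f(u)\le0$, and use the expectile weight.

Now consider a splice. Each branch has the worst-case density of $e_\kappa$ at level $u_0$. For an HG branch this is Lemma 4(d). For a range branch it follows from Lemma 1(a) and (9). By Lemma 7, the splice is coherent and differentiable and satisfies Assumption 1.

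It remains to check that a cell of $\rho_-$ through a law of level at most $u_0$ contains no law of higher level. The upper branch is symmetric. A branch equal to $e_\kappa$ may be treated as a range risk.

If a cell (10) contains a law of level above $u_0$, the density there is that of $e_\kappa$. Then $t$ is its expectile and $\mu=\kappa$, so the whole cell has that same level. Cells covering $\mathcal E_f$ also have a fixed level. Finally, for an HG branch other than $e_\kappa$, the affine function $\chi_f$ is negative on $(u_0,1)$. Lemma 4(d) then excludes those levels from the cells (4).

Every family above uses finitely many sets of cells, each labelled by at most two real numbers. These label sets can be placed disjointly in $\mathbb R^2$.

### B. Necessity with Two Scalars

Suppose that $\rho$ has a sound two-scalar scheme. It is differentiable by Theorem 1. If no law is rich, it is a range risk by Lemma 6.

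Otherwise, fix a rich law $P$ on $I$ and a rest point $\eta$. Take $f,h,r$ from Theorem 1. The functions $V_1,V_2$ are independent on $I$. So for any compact interval $I'\supset I$, there is a bounded $g$ with $\mathbb E_P[gV]=-\int_{I'}V\,dz$. For small $\epsilon>0$, the law

$$dP'\propto(1+\epsilon g)\,dP+\epsilon\,\mathbb 1_{I'}\,dz$$

is regular on $I'$ and has rest point $\eta$.

Apply Theorem 1 to $P'$. Since $I'$ is arbitrary, $\lambda w+c$ agrees a.e. with a nondecreasing convex function on $\mathbb R$. We still call it $f$. The primitive attached to $P'$ is $\lambda'f+c'$, with $\lambda'>0$.

One of the pairs for $P'$ lies in the span of $V_1,V_2$ on $I'$, so it has $P$-mean zero. In case (D), this gives $\lambda'=1$ and $c'=0$. In case (H), it gives $\rho(P')=r$ and $\lambda'f+c'-r=\lambda'(f-r)$.

Hence one of the original pairs (D), (H) spans the same space as $V_1,V_2$ on arbitrarily large intervals. *Every regular law that annihilates this pair has rest point $\eta$, and its worst-case density is proportional to $h(Z)$.*

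*Case (D).* Jensen's inequality gives $\psi(1)\le\mathbb E_P\psi(h)=0$. Equality would make $\psi(h)$ proportional to $h-1$ on $I$, contradicting independence. So $\psi(1)<0$, and $D_f$ is a divergence risk with $\beta=-\psi(1)$ and $\phi=\psi+\beta$.

By Lemma 3(a), $P$ is rich for $D_f$, so $D_f$ is not a mean–CVaR mixture. By Lemma 3(b), every regular law has an affine image solving (3). At that image, $\rho$ and $D_f$ have the same worst-case density. Hence $\rho=D_f$.

*Case (H).* Replace $f$ by $f(\cdot+r)-r$ and shift $P$ by $-r$. The equations become (4). Since $f$ is nonconstant with $P$-mean zero, $\inf f<0$. Also $0=\mathbb E_P\psi(h)\ge-f(0)$. Equality would give $zh=f$ on the support, again contradicting independence. So $f(0)>0$.

By Lemma 4(b) and (c), $\rho$ and $H_f$ have the same value and worst-case density at every regular law outside $\mathcal E_f$. If $\mathcal E_f=\emptyset$, then $\rho=H_f$.

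### C. The Exceptional Case

It remains to treat the situation in which every rich law leads to Case (H) with $\mathcal E_f\ne\emptyset$.

The rich law itself lies outside $\mathcal E_f$, by Lemma 4(b) and (d). Therefore $\kappa=h_+/h_->1$, and the levels of $\mathcal E_f$ form an interval $[u_f,1)$ or $(0,u_f]$, with $0<u_f<1$. Call $f$ *lower* in the first case and *upper* in the second.

Outside $\mathcal E_f$ we have $\rho=H_f<e_\kappa$. At level $u_f$, construction (9) and Lemma 1(a) show that $\rho$ has the same value and density as $H_f$, and hence as $e_\kappa$.

*Step 1: A common $\kappa$.* Let $q=a\mathbb 1_{(0,u)}+b\mathbb 1_{(u,1)}\in\mathcal U$. Choose $0<x<\min(u,u_f)$ and $\max(u,u_f)<y<1$, and put

$$X=-\frac\kappa x\mathbb 1_{(0,x)}+\frac1{1-y}\mathbb 1_{(y,1)}.$$

Approximate $X$ boundedly by regular functions, and apply (9) at level $u_f$. The resulting functions converge to $X$, and their risks equal their expectiles, which tend to $0$. Thus $\rho(X)=0$, and

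$$b-\kappa a=\mathbb E[qX]\le0.$$

Another rich law, with ratio $\kappa'$, supplies a two-valued density of ratio $\kappa'$ at its own threshold. Hence $\kappa'\le\kappa$, and equality follows by symmetry.

*Step 2: At most two thresholds.* At each threshold, $\rho=e_\kappa$. So each threshold belongs to the interval of levels of every $\mathcal E_f$. All lower functions therefore share one threshold $u_1$, and all upper functions share one threshold $u_2$. If both kinds occur, then $u_1\le u_2$.

Put $u_1=0$ or $u_2=1$ if the corresponding kind is absent. No law with level in $[u_1,u_2]$ is rich.

*Step 3: The middle region.* By Lemma 7, applied once or twice, there is a differentiable coherent $\tilde\rho$ that equals $\rho$ at levels in $[u_1,u_2]$ and equals $e_\kappa$ elsewhere. It has no rich law. So $\tilde\rho=R_K$ by Lemma 6.

If only one kind occurs, $\rho$ is the splice of $H_f$ and $\tilde\rho$.

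If both occur, $K$ contains the two points of the line $b=\kappa a$ that correspond to levels $u_1$ and $u_2$. By convexity it contains the points for all intermediate levels. Thus $\rho\ge e_\kappa$ in the middle region. Step 1 gives the reverse inequality, since the worst-case densities there are two-valued. So $\rho$ is the splice of two HG risks, with $u_0=u_1$. This proves part 3.

For part 4, differentiable weights exclude jumps of $h$, by Theorem 1. They therefore exclude the exceptional case and every range risk except the mean. The mean is a divergence risk.

### D. Necessity with Zero or One Scalar

If $k=0$, pair (H) is impossible because $f$ is nonconstant. Pair (D) gives $h=1$, so $\rho$ is the mean.

If $k=1$, no law is rich, so $\rho=R_K$. Suppose that it is not the mean. Fix a regular law on $I$, whose density jumps from $a$ to $b$ at the cost $t$.

In case (D), the single update equation on $I$ fixes only $\mathbb P(Z\le t)$. Subject to this, the ratio $\mu=\mathbb E(Z-t)^-/\mathbb E(Z-t)^+$ can take any positive value. By Lemma 5, $(a,b)$ maximizes $b'-\mu a'$ over $(a',b')\in K$ for every $\mu>0$. So $a$ is minimal and $b$ is maximal in $K$, and $\rho=M_{a,b}$.

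In case (H), identity (8) shows that the equation is $e_\kappa(Z)=t$, with $\kappa=b/a$. Subject to this, every level occurs. So $\mathcal U$ contains all worst-case densities of $e_\kappa$, and $\rho\ge e_\kappa$. By Lemma 5, the maximum of $b'-\kappa a'$ over $K$ is zero, so $\rho\le e_\kappa$. ∎

## APPENDIX C
## TECHNICAL LEMMAS

For regular $Z$, the map $(\nu,\omega)\mapsto\mathbb Ef((Z-\omega)/\nu)$ is continuously differentiable on $\nu>0$, since $h$ is locally bounded and has countably many jumps.

**Lemma 2.** *Let $Z$ be regular, $\nu_n\downarrow0$, and $\omega_n\to t\in[-\infty,\infty]$. Suppose that $g_n=h((Z-\omega_n)/\nu_n)$ satisfies $\mathbb E\psi(g_n)\le0$. Then $g_n\to g=h_-\mathbb 1_{Z<t}+h_+\mathbb 1_{Z>t}$ in $L^1$, and $\mathbb E\psi(g)\le0$.*

*Proof.* Convergence holds a.e. Since $\psi$ is superlinear and bounded below, the sequence is uniformly integrable. Lower semicontinuity of $\psi$ and Fatou's lemma give the inequality. ∎

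**Lemma 3.** *A divergence risk $D_f$ satisfies Assumption 1. Moreover:*

*(a) If a regular $W$ solves (3), its unique worst-case density is $h(W)$.*

*(b) Either $D_f$ is some $M_{a,b}$, or every regular $Z$ has an affine image solving (3).*

*Proof.* Superlinearity makes the uncertainty set uniformly integrable, which gives Assumption 1.

(a) Every feasible $q$ satisfies $\mathbb E[qW]\le\mathbb Ef(W)+\mathbb E\psi(q)\le\mathbb Ef(W)$. By (3), $h(W)$ is feasible and attains equality. Any maximizer attains equality in Fenchel's inequality, so it equals $h(W)$ a.e.

(b) If $h_-=1$ or $h_+=1$, the risk is the mean. Otherwise $h_-<1<h_+$. The function

$$F(\nu,\omega)=\omega+\nu\,\mathbb Ef((Z-\omega)/\nu)$$

is convex, and its critical points are exactly the solutions of (3). For each $\nu$, choose $\omega(\nu)$ so that $g_\nu=h((Z-\omega(\nu))/\nu)$ has mean one. This choice minimizes $F(\nu,\cdot)$.

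The convex function $G(\nu)=\min_\omega F(\nu,\omega)$ has subgradient $-\mathbb E\psi(g_\nu)$ at $\nu$, and $G(\nu)\ge\mathbb EZ+\nu\beta$. If $\mathbb E\psi(g_\nu)>0$ for some $\nu$, then $G$ attains its minimum on $(0,\infty)$, which solves (3).

Otherwise, Lemma 2 along a subsequence gives a density $g$ with values $h_-,h_+$ and $\mathbb E\psi(g)\le0$. Both values occur, since $\mathbb Eg=1$. Bounding $\psi$ by its chord shows that every density with values in $[h_-,h_+]$ is feasible. No other density is feasible, so $D_f=M_{h_-,h_+}$. ∎

**Lemma 4.** *For an HG risk $H_f$:*

*(a) $H_f$ is law-invariant and coherent and satisfies Assumption 1.*

*(b) If a regular $W$ solves (4), then $H_f(W)=0$, and its unique worst-case density is $h(W)/\mathbb Eh(W)$.*

*(c) Every regular $Z\notin\mathcal E_f$ has an affine image solving (4).*

*(d) Suppose that $0<h_-\le h_+<\infty$. Then $H_f\le e_\kappa$. At a regular $Z$, equality holds exactly when $Z\in\mathcal E_f$, and then the worst-case densities agree. If $\kappa>1$ and $Z\in\mathcal E_f$ has an affine image solving (4), then $\chi_f(u_\kappa(Z))=0$.*

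*Proof.* Let $z_0<0$ be the zero of $f$.

(a) The set of $X$ with $\mathbb Ef(X/\nu)\le0$ for some $\nu>0$ is a law-invariant, downward closed, convex cone. Jensen's inequality gives $H_f\ge\mathbb E$, and letting $\nu\downarrow0$ gives $H_f\le\operatorname{ess\,sup}$. So $H_f$ is finite and coherent.

For $\omega>0$, choose $\nu$ with $f(-\omega/\nu)<0$. Then $\mathbb Ef((\mathbb 1_A-\omega)/\nu)\le0$ whenever $\mathbb P(A)$ is small. This proves Assumption 1.

Fenchel's inequality also gives the following fact: if $g\ge0$, $\mathbb Eg>0$ and $\mathbb E\psi(g)\le0$, then $g/\mathbb Eg\in\mathcal U$.

(b) Here $\mathbb E\psi(h(W))=0$ and $\mathbb Eh(W)>0$. The fact above gives $H_f(W)\ge0$, and the definition gives $H_f(W)\le0$.

Let $X$ be bounded, with $\mathbb E[h(W)X]<0$. Then $H_f(W+\epsilon X)\le0$ for small $\epsilon>0$. So every worst-case density $q$ of $W$ has $\mathbb E[qX]\le0$. This forces $q$ to be proportional to $h(W)$.

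(c) For each $\nu$, the function $\omega\mapsto\mathbb Ef((Z-\omega)/\nu)$ is nonincreasing and changes sign. Its derivative is negative at every zero. It therefore has a unique zero $\omega(\nu)$, and

$$\omega'(\nu)=-\frac{\mathbb E[Wh(W)]}{\mathbb Eh(W)},\qquad
\mathbb EZ+|z_0|\nu\le\omega(\nu)\le\max Z+|z_0|\nu.$$

Suppose that (4) has no solution. Then $\omega'$ never vanishes, so it is positive. Hence $g_\nu=h(W)$ satisfies

$$-f(0)\le\mathbb E\psi(g_\nu)=\mathbb E[Wh(W)]<0.$$

Let $t=\omega(0+)\in[\mathbb EZ,\max Z]$, and take the limit $g$ from Lemma 2. Multiplying the last display by $\nu$ and passing to the limit gives $\mathbb E[(Z-t)g]=0$.

Since $\psi(0)=-\inf f>0$ and $\mathbb E\psi(g)\le0$, the function $g$ is not zero. These facts force $t<\max Z$ and $0<h_-\le h_+<\infty$. Thus $t=e_\kappa(Z)$, and $\mathbb E\psi(g)\le0$ says that $Z\in\mathcal E_f$.

(d) The bound $f(z)\le f(0)+h_+z^+-h_-z^-$ gives $H_f\le e_\kappa$ as $\nu\downarrow0$. For $Z\in\mathcal E_f$, put $t=e_\kappa(Z)$ and apply the fact in (a) to $g=h_-\mathbb 1_{Z\le t}+h_+\mathbb 1_{Z>t}$. This gives equality.

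Whenever equality holds, a worst-case density for $H_f$ is also worst-case for $e_\kappa$. The latter is unique by Lemma 5.

Suppose in addition that $\kappa>1$ and an affine image $W$ solves (4). Then $h(W)$ takes two values with ratio $\kappa$, which must be $h_-$ and $h_+$. So $\chi_f(u_\kappa(Z))=\mathbb E\psi(h(W))=0$. Together with (c), this rules out equality outside $\mathcal E_f$. If $\kappa=1$, every regular law belongs to $\mathcal E_f$. ∎

**Lemma 5.** *A range risk is law-invariant, coherent and differentiable, and satisfies Assumption 1. Suppose that it is not the mean. Then at each regular $Z$ its density is $a\mathbb 1_{Z\le t}+b\mathbb 1_{Z>t}$, with $a<1<b$. The triple $(t,a,b)$ is characterized by*

$$\mathbb P(Z\le t)=u,\qquad\mathbb E(Z-t)^-=\mu\,\mathbb E(Z-t)^+,\tag{10}$$

*where $u=(b-1)/(b-a)$ and $(a,b)$ maximizes $b'-\mu a'$ over $K$. Equations (10) define cells labelled by $(t,\mu-u)$.*

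*Proof.* The uncertainty set consists of the densities with $a\le q\le b$ for some $(a,b)\in K$. It is convex, closed and bounded, and invariant under rearrangement.

If $R_K$ is not the mean, then $R_K(Z)>\mathbb EZ$ for regular $Z$. So every optimal pair has $a<1<b$. The expression in (1) is convex in $t$ and linear in $(a,b)$, and hence has a saddle point on $I\times K$. The saddle conditions are exactly those stated.

The saddle points form a product set, and $t$ is unique for each optimal pair. All optimal pairs therefore lie on a line $au+b(1-u)=1$ and on a line $b-\mu a=\text{constant}$. These lines are not parallel, so the pair and the density are unique. The same triple is a saddle point for every regular law satisfying (10).

Finally, write $(1-a,b-1)=c(1-u,u)$. The pair maximizes $c(u+\mu(1-u))$. Multiplying the optimality inequalities for two pairs gives $(\mu_1-\mu_2)(u_1-u_2)\le0$. Thus $\mu-u$ determines $(u,\mu)$, which determines $(a,b)$. ∎

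**Lemma 6.** *Suppose that $\rho$ satisfies Assumption 1, is differentiable, and has no rich law. Then $\rho=R_K$, where $K$ contains $(a,b)$ whenever $\mathcal U$ contains a density with the two values $a<1<b$.*

*Proof.* Put

$$q_{u,c}=1+c\big(\mathbb 1_{(u,1]}-(1-u)\big),\qquad c(u)=\max\{c\ge0:q_{u,c}\in\mathcal U\}.$$

For nondecreasing $Z$, the function $\Lambda_Z(u)=\int_u^1(Z-\mathbb EZ)$ is concave and vanishes at $0$ and $1$. Also $\mathbb E[q_{u,c}Z]=\mathbb EZ+c\Lambda_Z(u)$. By hypothesis, for regular $Z$,

$$\rho(Z)=\mathbb EZ+\max_{0<u<1}c(u)\Lambda_Z(u).\tag{11}$$

Concavity makes $\Lambda_Z(u)/u$ nonincreasing and $\Lambda_Z(u)/(1-u)$ nondecreasing. The membership test for $\mathcal U$ then shows that $uc(u)$ is nondecreasing and $(1-u)c(u)$ is nonincreasing.

Thus either $c\equiv0$ and $\rho$ is the mean, or $c>0$ everywhere. In the second case, the maximizer in (11) is unique. By Lemma 1(a), it is continuous along segments of regular quantile functions.

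We claim that $\gamma=1/c$ is convex. Suppose that $u_1<u_0<u_2$ and that $\gamma(u_0)$ lies above the chord. For $s\in[0,1]$, let

$$X_s=(1-s)\mathbb 1_{(u_1,1]}+s\mathbb 1_{(u_2,1]},\qquad m_s(u)=c(u)\Lambda_{X_s}(u).$$

The function $\Lambda_{X_s}$ is positive and affine on $[u_1,u_2]$. Hence

$$m_s(u_0)<\max\{m_s(u_1),m_s(u_2)\}\quad\text{for all }s.$$

For $u\ge u_1$, we have $m_0(u)=u_1(1-u)c(u)$, which is nonincreasing. So $\sup_{u\ge u_0}m_0(u)<m_0(u_1)$. Likewise, $\sup_{u\le u_0}m_1(u)<m_1(u_2)$.

Replace the two indicators by bounded regular approximations. By uniform integrability, $m_s(u)$ changes by a uniformly small amount, so these strict inequalities persist. The maximizer now moves continuously from below $u_0$ to above $u_0$ without ever equalling it. This contradiction proves the claim.

The function $(x+y)\gamma(y/(x+y))$ is therefore convex on the open positive quadrant. Let $K$ be the closure of its unit sublevel set, in the coordinates $(a,b)=(1-x,1+y)$. Then $K$ is convex, and $a\ge0$ on $K$ because densities are nonnegative.

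If $K$ were unbounded, then $\gamma(1-)=0$. Convexity would give $(1-u)c(u)\ge c(\frac12)/2$ for $u\ge\frac12$, contradicting uniform integrability. So $K$ is compact, and (11) gives $\rho=R_K$. ∎

**Lemma 7.** *Let $\rho_1,\rho_2$ be differentiable and satisfy Assumption 1. Suppose that their worst-case densities agree at all regular laws with $u_\kappa(Z)=u_0$. Then there is a differentiable, law-invariant, coherent measure satisfying Assumption 1 that has the values and densities of $\rho_1$ at levels up to $u_0$, and those of $\rho_2$ at levels from $u_0$ on.*

*Proof.* Define $q_Z$ piecewise as stated, and put $\rho(Z)=\mathbb E[q_ZZ]$. Along a segment $Z_t$ of regular quantile functions, the level is continuous. Where it equals $u_0$, the values and derivatives of $\rho_1(Z_t)$ and $\rho_2(Z_t)$ agree. So $\rho(Z_t)$ is differentiable, with derivative $\mathbb E[q_{Z_t}(Z_1-Z_0)]$.

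Both original derivatives are nondecreasing in $t$, and between any two points in different regions there is a point where they agree. Hence the new derivative is nondecreasing. It follows that $\rho(Z_1)\ge\mathbb E[q_{Z_0}Z_1]$ for all regular $Z_0,Z_1$.

Thus $\rho$ is the supremum of the spectral measures with spectra $q_Z$. This supremum is law-invariant and coherent. It is bounded by $\max(\rho_1,\rho_2)$, so it satisfies Assumption 1. The converse in Lemma 1(a) gives uniqueness of its worst-case densities. ∎

## APPENDIX D
## PROOF OF PROPOSITION 1

For each lower bound, fix a sound scheme, a regular law $P$ on $I$, and a rest point. Use $T$ and $P_s$ from Appendix A.

(a) The worst-case density is always $\sigma$. If $d\sigma$ has $n$ support points, tracking the corresponding $n$ quantiles gives cells with $n$ equations.

Conversely, suppose that there are at least $n$ support points. Then $\tau(x)=|\{\sigma<x\}|$ takes $n$ distinct values $\tau_1<\dots<\tau_n$ in $(0,1)$. Put $z_i=Z(\tau_i)$ and choose $z_n<y<\max I$.

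Take a small $s\in T$ supported below $y$. Let $F$ and $F_s$ be the distribution functions of $P$ and $P_s$. By Theorem 1, $\sigma\circ F_s$ is a.e. a constant multiple of $\sigma\circ F$. They agree above $y$, and $\sigma$ is positive near $1$, so the constant is one.

Comparing sublevel sets gives $F_s(z_i)=\tau_i$, that is, $\mathbb E_P[s\mathbb 1_{z\le z_i}]=0$. By (L) on $[\min I,y]$, the span of $1,V_1,\dots,V_k$ contains the constant $1$ and these $n$ indicators. They are independent, so $k\ge n$.

(b) Put $m=\mathbb EZ$ and $X=(Z-m)^+$. Differentiation gives

$$q_Z=1+c\,\frac{X^{p-1}-\mathbb EX^{p-1}}{\|X\|_p^{p-1}}.$$

Tracking $m$, $\mathbb EX^{p-1}$ and $\mathbb EX^p$ therefore gives cells with three equations.

As a function of the cost, this density is proportional to $1+\gamma\,((z-m)^+)^{p-1}$, where

$$\gamma^{-1}=c^{-1}(\mathbb EX^p)^{(p-1)/p}-\mathbb EX^{p-1}>0.$$

By Theorem 1, both $m$ and $\gamma$ are constant along each line $P_{ts}$ with $s\in T$. Along such a line the two moments are affine in $t$. Strict concavity of $x\mapsto x^{(p-1)/p}$ forces both to be constant.

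By (L), the four independent functions $1$, $z$, $((z-m)^+)^{p-1}$ and $((z-m)^+)^p$ lie in the span of $1,V_1,\dots,V_k$. Hence $k\ge3$. ∎
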